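# Escape of the Douglas–Rachford Iterates for Nonconvex Sets: Exact Velocity and Sharp Remainders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Lindstrom, Sims, Schneider and Skerritt showed that the Douglas–Rachford iterates $x_n$ diverge at least linearly when one set is compact and the closed convex hulls are disjoint. We prove the converse, identify the velocity as the gap vector $v$ between the hulls, and estimate the remainder $x_n-nv$. In the plane, with disjoint hulls, the remainder is bounded exactly when the gap is attained. For compact sets in $\mathbb R^d$ it is $o(\sqrt n)$, and it is $O(n^{(1-\gamma)/(2-\gamma)})$ under a Hölder condition of exponent $\gamma$. Both estimates are sharp in $\mathbb R^3$. For compact semialgebraic sets with disjoint hulls, $\|x_n\|-n\|v\|$ converges, and for almost every translate of one set the remainder is bounded.

## 1 Introduction and Preliminaries

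The Douglas–Rachford method, which originates in the numerical treatment of heat conduction [13], searches for a common point of two nonempty closed sets $A,B$ in a real Hilbert space $H$. When there is no such point the iterates may run off to infinity. This paper describes how they do so.

We write $P_E(x)$ for the set of points of $E$ nearest to $x$, and $\operatorname{co}E$ for the convex hull of $E$.

**Definition 1 (Douglas–Rachford sequence).** A *DR sequence* for $(A,B)$ is any sequence $(x_n)_{n\ge0}$ satisfying
$$a_n\in P_A(x_n),\qquad y_n=2a_n-x_n,\qquad b_n\in P_B(y_n),\qquad x_{n+1}=x_n+b_n-a_n .$$
The sequences $(a_n)$ and $(b_n)$ are its *shadows*.

Our theorems hold for every starting point and every choice of nearest points.

**Definition 2 (Gap and remainder).** Put
$$C:=\overline{\operatorname{co}}(B-A),\qquad v:=P_C(0),\qquad \delta:=\|v\|=d(\operatorname{co}A,\operatorname{co}B).$$
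We call $v$ the *gap vector* and $e_n:=x_n-nv$ the *remainder*.

For convex sets it is known that $x_{n+1}-x_n\to v$, and that the remainder is bounded when the distance between the sets is attained; see Bauschke, Combettes and Luke [5] and Bauschke and Moursi [7]. Without convexity, Aragón Artacho, Borwein and Tam [3] proved linear divergence for a compact set and a disjoint half-space. Bauschke, Dao and Lindstrom [6] later described the case of a hyperplane and a finite set. The general result that we improve is the following.

**Theorem 1 (Borwein, Lindstrom, Sims, Schneider and Skerritt [11, Section 5.2]).** *If one of $A,B$ is compact and their closed convex hulls are disjoint, then $\|x_n\|\to\infty$ at least linearly, in steps of length at least $d(A,B)$.*

The step length is not the speed of escape. For $A=\{0\}$ and $B=\{(\pm2,1)\}$, the DR sequence $x_n=((-1)^n,n)$ has speed $\delta=1$, whereas $d(A,B)=\sqrt5$. Accordingly, the lower bound $d(A,B)$ for the separating functional in the proof in [11] should be read as $\delta$.

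When $A=\{0\}$, the iteration selects a point of least norm in $x_n+B$. Greedy recursions of this kind have their own literature. For finitely many increments, boundedness theorems are due to Block and Levin [9], Amaldi and Hauser [2], Adler et al. [1] and Harks [15]. For herding, an $O(\sqrt n)$ bound on the accumulated error is standard, as is boundedness for a target in the relative interior [4, 12]. Our concern is with curved nonconvex sets, for which $v$ lies on the boundary of $C$ whenever $\delta>0$.

Table 1 summarizes the results. The main ones are Theorems 3, 4 and 6.

**Table 1.** Asymptotics of an arbitrary DR sequence.

| Setting | $e_n$ | $\lVert x_n\rVert-n\delta$, for $\delta>0$ | Result |
|---|---|---|---|
| One set compact | $o(n)$ | $o(n)$ | Theorem 2 |
| Also $H=\mathbb R^2$, and $\delta>0$ is attained | $O(1)$ | converges | Theorem 3 |
| Bounded shadows | $O(\sqrt n)$ | $O(\log n)$ | Proposition 3 |
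| Also $H=\mathbb R^d$ | $o(\sqrt n)$ | $o(\log n)$ | Theorem 4 |
| Also $A,B$ semialgebraic | $O(n^\alpha)$, $\alpha<\frac12$ | converges | Corollary 2 |
| Also $B$ generically translated | $O(1)$ | converges | Theorem 6 |

We begin with two examples, in Sections 2 and 3, that limit what can be true. Section 4 determines the velocity and Section 5 treats the remainder.

### 1.1 Notation

We set
$$h_n:=e_{n+1}-e_n=b_n-a_n-v,\qquad g_n:=\langle v,h_n\rangle,\qquad S_n:=\sum_{k=1}^n kg_k .$$
Since $v=P_C(0)$, we have $g_n\ge0$. The letter $K$ denotes constants independent of $n$, which may change from line to line. Given a closed subspace $L$, we write $x=x^L+x^\perp$ for the orthogonal decomposition of $x$. Standard facts about semialgebraic sets can be found in [10].

### 1.2 Boundedness of shadows

The shadows are bounded when both sets are. They are also bounded when a bounded set is paired with a line, a closed affine subspace, or a polyhedron in $\mathbb R^d$.

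**Lemma 1.** *Suppose one set is bounded and the other is $E=E_0+E_1$, with $E_0$ compact and convex and $E_1$ a closed convex cone. Then the shadows are bounded.*

*Proof.* Let $\nu=x-P_E(x)$ and write $P_E(x)=w_0+w_1$ with $w_i\in E_i$. The functional $\langle\nu,\cdot\rangle$ is maximal on $E$ at $w_0+w_1$. As $E_1$ is a cone, $\langle\nu,w_1\rangle=0$, so it is also maximal at $w_0$. Hence $P_E(\nu+w_0)=w_0$, and $\|P_E(\nu+p)-w_0\|\le\|p-w_0\|$ for every $p$.

If $E=A$, apply this to $x_{n+1}=(x_n-a_n)+b_n$. If $E=B$, apply it to $y_{n+1}=(y_n-b_n)+(2a_{n+1}-a_n)$. ∎

## 2 The case of a point and two arcs

Let $\psi\in C^1[0,\frac14]$, with $\psi(0)=\psi'(0)=0$ and $\psi'$ strictly increasing. For $\delta\ge0$ consider
$$A=\{0\},\qquad B=\{(\pm(2-u),\,\psi(u),\,\delta):0\le u\le\tfrac14\}\subset\mathbb R^3 .\tag{1}$$
The gap vector is $v=(0,0,\delta)$. We start at $x_0=(1,r_0,0)$, where $r_0\psi'(\frac14)\ge2$. The shadows alternate between the two arcs, and every step pushes the iterate slightly in the second coordinate.

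**Proposition 1.**

1. *If $\psi(u)=u^p$ with $p>1$, then $\|e_n\|\ge\frac3{4p}\,n^{(p-1)/(2p-1)}$ for all large $n$.*
2. *For every positive sequence $\varepsilon_n\to0$ there is a $\psi$ for which $\|e_n\|\ge\varepsilon_n\sqrt n$ infinitely often.*

*Proof.* We show by induction that $x_n=((-1)^ns_n,r_n,n\delta)$ with $s_n\in[\frac34,\frac54]$ and $r_n$ increasing.

A point of least norm in $x_n+B$ uses the arc whose first coordinate has sign $(-1)^{n+1}$. Its parameter $u_n$ minimizes $(2-s_n-u)^2+(r_n+\psi(u))^2$. The derivative of this function is negative at $0$ and positive at $\frac14$. Therefore
$$s_{n+1}=2-s_n-u_n,\qquad r_{n+1}=r_n+\psi(u_n),\qquad s_{n+1}=r_{n+1}\psi'(u_n).$$
In particular $s_{n+1}\le\frac54$, and $s_1\ge\frac34$. For $n\ge1$ there are two cases. If $u_n\le u_{n-1}$, then $s_{n+1}=s_{n-1}+u_{n-1}-u_n\ge s_{n-1}$. Otherwise $s_{n+1}=r_{n+1}\psi'(u_n)>r_n\psi'(u_{n-1})=s_n$. This completes the induction.

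Fix $u\in(0,\frac14]$. If $r_n<3/(4\psi'(u))$, then $u_k>u$ for all $k<n$. Hence
$$\|e_n\|\ge r_n\ge\min\Big\{n\psi(u),\ \frac3{4\psi'(u)}\Big\}.\tag{2}$$
Taking $u=n^{-1/(2p-1)}$ proves the first assertion.

For the second, choose positive integers $n_j$, $j\ge2$, with $n_{j+1}>4n_j$ and $\varepsilon_{n_j}\le2^{-j-3}$. Let $\psi'$ interpolate linearly between the values $n_j^{-1/2}$ at $2^{-j}$ and $\frac12n_j^{-1/2}$ at $\frac34 2^{-j}$. Then $\psi(2^{-j})\ge2^{-j-3}n_j^{-1/2}$, and (2) gives $r_{n_j}\ge2^{-j-3}\sqrt{n_j}$. ∎

## 3 Point and spiral

In the preceding example the remainder is perpendicular to $v$. It can also be unbounded in the direction of $v$.

**Proposition 2.** *There are a compact set $B\subset\mathbb R^3$ and a DR sequence for $(\{0\},B)$ with $\delta=1$ and $\|x_n\|-n\to\infty$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. All indices below are at least a sufficiently large $k_0$. Put
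$$R_k=(2-k^{-1/2})^{1/2},\qquad q_k=R_k\exp(i\sqrt k),\qquad T_k=2^{k^2},\qquad \eta_k=\frac1{10kT_k}.$$
Define $\eta_k'\in(0,\eta_k)$ by $(T_k+\eta_k)^2-(T_k+\eta_k')^2=R_{k+1}^2-R_k^2$. The right side is $O(k^{-3/2})$, so $\eta_k'/\eta_k\to1$.

Call $(\pm2q_j,1+\eta_j)$ and $(\pm(q_j+q_{j+1}),1+\eta_j')$ the steps of index $j$. Let $B$ be the closure of the set of all steps. Then $v=(0,1)$.

Suppose the current iterate is $(q_k,t)$, with $\tau:=t+1\in[T_{k-1},T_k+2]$. The case $(-q_k,t)$ is symmetric. The iteration selects $(w,1+\eta)\in B$ minimizing the cost
$$\big(|q_k+w|^2-R_k^2\big)+\big(2\tau\eta+\eta^2\big).$$
We claim that it either *stays*, using $w=-2q_k$, or *advances*, using $w=-q_k-q_{k+1}$. Staying costs at most $1/(4k)$. For a step of index $j$, the first bracket is
$$2\langle q_j-q,\,q_l-q\rangle+R_j^2+R_l^2-2R_k^2,\qquad q=\pm q_k,\quad l\in\{j,j+1\}.\tag{3}$$
Write $\theta=\sqrt j-\sqrt k$. The following estimates are uniform in $j$ as $k\to\infty$.

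- Let $\theta\ge1$. The first term of (3) is at least $-\frac12|q_j-q_l|^2\ge-(1+o(1))/(4k)$. Also $R_l^2-R_k^2\ge R_j^2-R_k^2\ge(1-o(1))/k$. So (3) exceeds $1/(2k)$.
- Let $0<\theta<1$ and $q=q_k$. Since $0\le R_j-R_k\le\theta/k$, we have $q_j-q_k=q_k(\exp(i\theta)-1)(1+O(1/k))$, and similarly for $l$. The two vectors in (3) therefore make an angle $o(1)$ and have lengths at least $(1-o(1))/\sqrt{2k}$. Again (3) exceeds $1/(2k)$.
- Let $0\le\theta<1$ and $q=-q_k$. The angles among $q_k,q_j,q_l$ are acute, so (3) is at least $2$.
- Let $j=k-1$. The inner product in (3) is nonnegative, so (3) is at least $-Kk^{-3/2}$. The second bracket exceeds the cost of staying by at least $2T_{k-1}(\eta'_{k-1}-\eta_k)\sim1/(5k)$.
- Let $j\le k-2$. The cost is at least $-2+T_{k-1}\eta_{k-2}>1$.

The lower bound $1/(2k)$ for $j>k$ passes to the limit points of the steps. This proves the claim.

The cost of staying minus the cost of advancing is $2(\tau-T_k)(\eta_k-\eta_k')$. Each step raises $\tau$ by between $1$ and $2$. Starting from $(q_{k_0},T_{k_0-1}-1)$, the sequence therefore reaches each level $k$ with $\tau\in[T_{k-1},T_{k-1}+4]$, and advances from it with $\tau\in[T_k,T_k+2]$.

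It thus stays at least $T_k/3$ times at level $k$, which contributes at least $1/(30k)$ to $\sum_n g_n$. Hence $\|x_n\|-n\ge\langle x_0,v\rangle+\sum_{m<n}g_m\to\infty$. ∎

## 4 An Interlude in Hilbert Space: The Velocity of Escape

No separation hypothesis is needed in this section. The iteration is not symmetric in $A$ and $B$, and the two cases below need different arguments.

**Theorem 2.** *If $A$ is bounded or $B$ is compact, then $x_n/n\to v$.*

*Proof.* We have $\langle x_n,v\rangle\ge\langle x_0,v\rangle+n\delta^2$. After expanding $\|x_n/n-v\|^2$, it therefore suffices to prove $\limsup\|x_n\|/n\le\delta$.

We use the following observation. Suppose $r_{n+1}\le r_n+K$ for all $n$, and $r_{n+m}\le r_n+m\lambda$ whenever $r_n\ge R$, where $m\ge1$ and $\lambda\ge0$ are fixed. Then $r_{n+m}\le\max\{r_n+m\lambda,R+mK\}$ for all $n$, and so $\limsup r_n/n\le\lambda$.

*Suppose $A$ is bounded.* Put $r_n=\|x_n-a_n\|$. For $a\in A$ and $b\in B$, the nearest point properties give
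$$r_{n+1}\le\|x_{n+1}-a_n\|=\|b_n-y_n\|\le\|(x_n-a_n)+(b-a_n)\|$$
and $2\langle x_n-a_n,a-a_n\rangle\le\|a-a_n\|^2$. Thus
$$r_{n+1}^2\le r_n^2+2\langle x_n-a_n,b-a\rangle+\|a-a_n\|^2+\|b-a_n\|^2 .$$
Taking convex combinations gives $r_{n+1}^2\le(r_n+\|c\|)^2+K_c$ for each $c\in\operatorname{co}(B-A)$. The observation applies with $m=1$ and any $\lambda>\|c\|$. Since $\|x_n\|-r_n$ is bounded, taking the infimum over $c$ finishes this case.

*Suppose $B$ is compact.* Put $M=\max_{b\in B}\|b\|$. For every $a\in A$,
$$\|x_{n+1}-b_n\|=\|x_n-a_n\|\le\|x_n-a\|,\tag{4}$$
so $\|x_{n+1}\|\le\|x_n\|+K$. By the observation, it is enough to show that for each fixed $m$,
$$\|x_{n+m}\|-\|x_n\|\le m\delta+3M\sqrt m+1\quad\text{whenever }\|x_n\|\text{ is large.}\tag{5}$$

Suppose (5) fails along indices $n$ with $\|x_n\|\to\infty$. The $m$ increments of the norm are bounded above and have positive sum, so they are bounded. Along a subsequence we may assume that
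$$\frac{x_{n+i}}{\|x_n\|}\rightharpoonup u_i\quad(0\le i\le m),\qquad \|x_{n+i+1}\|-\|x_{n+i}\|\to D_i,\quad b_{n+i}\to\beta_i\quad(0\le i<m),$$
where $\|u_i\|\le1$. Then $a_{n+i}/\|x_n\|\rightharpoonup u_i-u_{i+1}$ and $y_{n+i}/\|x_n\|\rightharpoonup u_i-2u_{i+1}$.

Square (4) at index $n+i$, divide by $2\|x_n\|$, and pass to the limit. Do the same with $\|y_{n+i}-b_{n+i}\|\le\|y_{n+i}-b\|$. For all $a\in A$ and $b\in B$ we obtain
$$D_i\le\langle u_{i+1},\beta_i\rangle-\langle u_i,a\rangle,\qquad\langle2u_{i+1}-u_i,\beta_i-b\rangle\le0.\tag{6}$$
The first inequality shows that $\langle u_i,\cdot\rangle$ is bounded above on $A$. Evaluating it at $a_{n+i}$ and dividing by $\|x_n\|$ gives $\langle u_i,u_i-u_{i+1}\rangle\le0$. Equivalently,
$$\|u_{i+1}-u_i\|^2\le\|u_{i+1}\|^2-\|u_i\|^2 .$$
Hence $\sum_{i<m}\|u_{i+1}-u_i\|\le\sqrt m$.

Together, the inequalities in (6) give
$$D_i\le\langle u_i,b-a\rangle+\langle u_{i+1}-u_i,2b-\beta_i\rangle\le\langle u_i,b-a\rangle+3M\|u_{i+1}-u_i\|.$$
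The infimum of $\langle u_i,b-a\rangle$ over $A\times B$ is at most $\langle u_i,v\rangle\le\delta$. Thus $\sum_iD_i\le m\delta+3M\sqrt m$, a contradiction. ∎

Since the closed convex hull of a compact set is compact, we obtain the converse of Theorem 1.

**Corollary 1.** *If one set is compact, then $\|x_n\|/n\to\delta$. In particular, a DR sequence diverges linearly if and only if the closed convex hulls are disjoint.*

**Remark 1 (Truncation).** A DR sequence with bounded shadows remains a DR sequence when $A$ and $B$ are intersected with a closed ball containing the shadows. By Theorem 2, all such truncated pairs have the same gap vector, namely $\lim x_n/n$. This vector lies in $C$, and its norm is at most that of any point of $\operatorname{co}(B-A)$, so it equals $v$. When the shadows are bounded we may therefore assume that both sets are bounded.

The next lemma and proposition adapt the usual herding estimates [4, 12].

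**Lemma 2.** *Let $A$ and $B$ be bounded. Uniformly in $(a,b)\in A\times B$,*
$$\langle x_n,(b_n-a_n)-(b-a)\rangle\le K\|(a_n,b_n)-(a,b)\|.\tag{7}$$
*Suppose further that $L$ is a closed subspace, $r>0$, and $v+\ell\in C$ for all $\ell\in L$ with $\|\ell\|\le r$. Then $v\perp L$ and*
$$\langle x_n,h_n\rangle\le K-r\|e_n^L\|.\tag{8}$$

*Proof.* Adding $\|x_n-a_n\|^2\le\|x_n-a\|^2$ and $\|y_n-b_n\|^2\le\|y_n-b\|^2$ gives
$$2\langle x_n,(b_n-a_n)-(b-a)\rangle\le\|a\|^2-\|a_n\|^2+\|b\|^2-\|b_n\|^2+4\langle a_n,b_n-b\rangle,$$
which implies (7). Consequently $\langle x_n,v+h_n-c\rangle\le K$ for all $c\in C$.

Minimality of $\|v\|$ gives $v\perp L$, so $x_n^L=e_n^L$. Now take $c=v-re_n^L/\|e_n^L\|$, or $c=v$ if $e_n^L=0$. ∎

We record two identities, the second being summation by parts:
$$\|e_{n+1}\|^2-\|e_n\|^2+2ng_n=2\langle x_n,h_n\rangle+\|h_n\|^2,\tag{9}$$
$$\sum_{k=1}^ng_k=\frac{S_n}{n+1}+\sum_{k=1}^n\frac{S_k}{k(k+1)}.\tag{10}$$
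If $\delta>0$, the component of $x_n$ along $v$ is at least $n\delta-\|x_0\|$, and the perpendicular component has norm at most $\|e_n\|$. Hence
$$\|x_n\|=n\delta+\frac1\delta\Big(\langle x_0,v\rangle+\sum_{k<n}g_k\Big)+O\Big(\frac{\|e_n\|^2}n\Big).\tag{11}$$

**Proposition 3.** *If the shadows are bounded, then $e_n=O(\sqrt n)$. If also $\delta>0$, then $\|x_n\|=n\delta+O(\log n)$.*

*Proof.* Truncate, apply (8) with $L=\{0\}$, and sum (9). This gives $\|e_n\|^2+2S_{n-1}=O(n)$. Now use (10) and (11). ∎

**Example 1.** Both orders occur in $\ell^2$. Let the vectors $u,p_k,f_k$ ($k\ge0$) be orthonormal, and set $t_0=0$ and $t_{k+1}=\sqrt{(t_k+1)^2+1}$. Take
$$A=\{0\},\qquad B=\{p_{k+1}-p_k+f_k+(t_{k+1}-t_k)u:k\ge0\},\qquad x_0=p_0 .$$
The points of $B$ have $u$-coordinate greater than $1$ and tend weakly to $u$, so $v=u$.

We have $x_n=p_n+\sum_{k<n}f_k+t_nu$. Indeed, adding the point of index $n$ gives squared norm $n+3+(t_n+1)^2$, while any other point gives at least $n+4+(t_n+1)^2$. Since $t_{k+1}-t_k-1\sim1/(2k)$, it follows that $\|e_n\|\sim\sqrt n$ and $\|x_n\|-n\sim\frac12\log n$.

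## 5 Global Behavior of the Remainder

### 5.1 The Planar Case

In the plane, no regularity of the sets is needed. The key step bounds the accumulated excess in the direction of $v$ by the areas of disjoint rectangles.

**Lemma 3.** *Let $E\subset\mathbb R\times[0,\infty)$ with $0\in\operatorname{co}E$. Let $(w_n,p_n)\in P_E(\sigma_n,-\tau_n)$, where $\tau_n\ge c(n+1)$ and $c>0$.*

1. *There is $W>0$ such that $|w_n-\sigma_n|\le\max\{|\sigma_n|,W\}$ for all $n$. In particular, $w_n$ lies between $0$ and $2\sigma_n$ when $|\sigma_n|\ge W$.*
2. *If $(\sigma_n)$ is bounded, then $\sum p_n<\infty$.*

*Proof.* The set $E$ contains points $(w^\pm,0)$ with $-W\le w^-\le0\le w^+\le W$, for some $W>0$. Comparison with the one on the same side of $0$ as $\sigma_n$ gives
$$(w_n-\sigma_n)^2+2\tau_np_n\le\max\{|\sigma_n|,W\}^2.\tag{12}$$
This proves the first assertion.

Suppose $(\sigma_n)$ is bounded. Then $p_n\to0$, so each set $N_j=\{n:2^{-j-1}<p_n\le2^{-j}\}$, $j\in\mathbb Z$, is finite. For nonempty $N_j$, put $n=\max N_j$ and define
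$$I_j=\{w:(w-\sigma_n)^2<(w_n-\sigma_n)^2+\tau_np_n\},\qquad \mathcal R_j=\{(\xi,\eta)\in I_j\times I_j:\xi<w_n<\eta\}.$$
By (12), all the rectangles $\mathcal R_j$ lie in one bounded square. Their areas satisfy
$$\operatorname{area}\mathcal R_j=\tau_np_n\ge c(n+1)2^{-j-1}\ge\frac c2\sum_{k\in N_j}p_k .$$

Let $j'\ge j+2$ with $N_{j'}\neq\emptyset$, and put $m=\max N_{j'}$. Then $p_m<p_n/2$. As $(w_n,p_n)$ is a nearest point,
$$(w_m-\sigma_n)^2\ge(w_n-\sigma_n)^2+2\tau_n(p_n-p_m)\ge(w_n-\sigma_n)^2+\tau_np_n .$$
So $w_m\notin I_j$. A common point $(\xi,\eta)$ of $\mathcal R_j$ and $\mathcal R_{j'}$ would place $w_m$ between two points of the interval $I_j$, which is impossible.

Thus rectangles whose indices have the same parity are disjoint. Their total area is finite, and so is $\sum p_k$. ∎

**Theorem 3.** *Let $A,B\subset\mathbb R^2$ satisfy the hypotheses of Theorem 1, and let $(x_n)$ be any DR sequence. Then $x_n-nv$ is bounded if and only if the distance between $\operatorname{co}A$ and $\operatorname{co}B$ is attained. In that case $\|x_n\|-n\delta$ converges.*

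*Proof.* Suppose $(e_n)$ is bounded. Then the steps are bounded, and so are both shadows, since one set is compact. By Remark 1, $v$ lies in the convex hull of a compact subset of $B-A$. Hence the distance is attained. Moreover, $\sum_{k<n}g_k=\langle v,e_n-e_0\rangle$ is bounded and nondecreasing, so $\|x_n\|-n\delta$ converges by (11).

Conversely, suppose the distance is attained. After a rigid motion, $0\in\operatorname{co}A$ and $v=(0,\delta)\in\operatorname{co}B$. Then $A\subset\mathbb R\times(-\infty,0]$ and $B\subset\mathbb R\times[\delta,\infty)$. Write
$$x_n=(s_n,t_n),\qquad a_n=(\xi_n,-p_n),\qquad b_n=(\eta_n,\delta+q_n),$$
so that $p_n,q_n\ge0$ and
$$s_{n+1}=s_n-\xi_n+\eta_n,\qquad t_{n+1}=t_n+\delta+p_n+q_n .$$
Discarding initial terms, we may assume $t_0>0$. Put $\sigma_n=2\xi_n-s_n$. Lemma 3 applies twice:

- $(\xi_n,p_n)$ is nearest to $(s_n,-t_n)$ in the mirror image of $A$ in the horizontal axis.
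- $(\eta_n,q_n)$ is nearest to $(\sigma_n,-t_n-2p_n-\delta)$ in $B-v$.

Choose $W$ large enough for both applications, and large enough to bound the absolute values of the first coordinates of the compact set.

We claim that $|s_n|\ge3W$ implies $|s_{n+1}|\le|s_n|$. By symmetry assume $s_n\ge3W$, so that $0\le\xi_n\le2s_n$.

If $\xi_n\le W$, then $\sigma_n\le-W$, and hence $2\sigma_n\le\eta_n\le0$. This gives $-s_n\le3\xi_n-s_n\le s_{n+1}\le s_n$.

If $\xi_n>W$, then the compact set is $B$, so $|\eta_n|\le W$ and $s_{n+1}\le s_n$. When $\xi_n\le2s_n-W$, we also get $s_{n+1}\ge-s_n$ directly. When $\xi_n>2s_n-W$, we have $\sigma_n\ge W$, so $\eta_n\ge0$ and again $s_{n+1}\ge-s_n$. The claim follows.

For $|s_n|\le3W$, part 1 of Lemma 3 bounds $\xi_n$, $\eta_n$ and $s_{n+1}$ by a constant. Therefore $(s_n)$ and $(\sigma_n)$ are bounded. Part 2 now gives $\sum(p_n+q_n)<\infty$, so $t_n-n\delta$ is bounded too. ∎

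Propositions 1 and 2 show that the theorem fails in $\mathbb R^3$. Taking $\delta=0$ in (1) shows that it also fails in the plane when the hulls touch.

### 5.2 Higher-Dimensional Cases

Let $A,B\subset\mathbb R^d$ be compact. Let $F$ be the smallest face of $C$ containing $v$, so that $v$ lies in the relative interior of $F$. Define
$$Z=\{(a,b)\in A\times B:b-a\in F\},\qquad\rho(a,b)=d\big((a,b),Z\big).$$
Any convex representation of $v$ by points of $B-A$ uses only points of $F$. In particular, the compact set $Z$ is nonempty. Set
$$D=\operatorname{co}\{(b-a,\rho(a,b)):(a,b)\in A\times B\},\qquad\omega(t)=\max\{s:(c,s)\in D,\ \|c-v\|\le t\}.$$
Thus $\omega(t)$ is the largest mean distance from $Z$ of a family of pairs whose mean difference is within $t$ of $v$. We have $\omega(0)=0$, and compactness of $D$ gives $\omega(t)\to0$ as $t\downarrow0$.

**Theorem 4.** *Let $A,B\subset\mathbb R^d$ be compact. Every DR sequence satisfies*
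$$\|e_n\|^2+2S_{n-1}\le K+Kn\,\omega\Big(\frac{\|e_n-e_0\|}n\Big)\qquad(n\ge1).\tag{13}$$
*Consequently:*

1. *We have $x_n=nv+o(\sqrt n)$. If $\delta>0$, then $\|x_n\|=n\delta+o(\log n)$.*
2. *If $\omega(t)\le Kt^\gamma$ for some $\gamma\in(0,1]$, then*
$$x_n=nv+O\big(n^{\frac{1-\gamma}{2-\gamma}}\big).$$
*If also $\delta>0$, then for some $\kappa\in\mathbb R$,*
$$\|x_n\|=n\delta+\kappa+O\big(n^{-\frac\gamma{2-\gamma}}\big).$$

*For $d\ge3$, the estimate $o(\sqrt n)$ cannot be replaced by $O(\varepsilon_n\sqrt n)$ for any fixed positive sequence $\varepsilon_n\to0$, and both exponents in part 2 are optimal for every $\gamma\in(0,1)$.*

*Proof.* Let $L=\operatorname{span}(F-v)$, which satisfies the hypothesis of Lemma 2. By (8) and (9), there are $K_1,r>0$ with
$$\|e_{n+1}\|^2-\|e_n\|^2+2ng_n\le K_1-2r\|e_n^L\|.\tag{14}$$

We need a second inequality for use when $e_n^L$ is small. Let $(a,b)\in Z$ be nearest to $(a_n,b_n)$. Put $\rho_n=\rho(a_n,b_n)$ and $w=(b_n-a_n)-(b-a)$, so that $\|w\|\le2\rho_n$. Since $b-a-v\in L$, we have $h_n^\perp=w^\perp$. By (7),
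$$\langle x_n^\perp,h_n\rangle=\langle x_n,w\rangle-\langle e_n^L,w\rangle\le K(1+\|e_n^L\|)\rho_n .$$
As $x_n^\perp=nv+e_n^\perp$ and $(\rho_n)$ is bounded, it follows that
$$\|e_{n+1}^\perp\|^2-\|e_n^\perp\|^2+2ng_n=2\langle x_n^\perp,h_n\rangle+\|h_n^\perp\|^2\le K(1+\|e_n^L\|)\rho_n.\tag{15}$$

We combine these through the function
$$V_n=\max\{\|e_n\|^2,\ \|e_n^\perp\|^2+R^2\},\qquad R=\operatorname{diam}C+\frac{K_1}{2r}.$$
Its sublevel sets are intersections of a ball and a cylinder. Intersections of cylinders were used for finitely many increments in [2].

If $\|e_{n+1}^L\|>R$, then $V_{n+1}=\|e_{n+1}\|^2$ and $\|e_n^L\|>K_1/(2r)$, so the right side of (14) is negative. Otherwise $V_{n+1}=\|e_{n+1}^\perp\|^2+R^2$ and $\|e_n^L\|\le R+\operatorname{diam}C$, so the right side of (15) is at most $K\rho_n$. In both cases,
$$V_{n+1}-V_n+2ng_n\le K\rho_n.\tag{16}$$
The point
$$\frac1n\sum_{k<n}(b_k-a_k,\rho_k)=\Big(v+\frac{e_n-e_0}n,\ \frac1n\sum_{k<n}\rho_k\Big)$$
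belongs to $D$. Summing (16) therefore proves (13).

Since $e_n/n\to0$, the right side of (13) is $o(n)$. Part 1 follows, using (10) and (11).

For part 2, put $\alpha=(1-\gamma)/(2-\gamma)<\frac12$. From (13),
$$(1+\|e_n\|)^2+S_{n-1}\le Kn^{1-\gamma}(1+\|e_n\|)^\gamma .$$
Hence $e_n=O(n^\alpha)$ and $S_n=O(n^{2\alpha})$. By (10), the series $\sum g_k$ converges, with tails $O(n^{2\alpha-1})$. Since $2\alpha-1=-\gamma/(2-\gamma)$, the expansion of $\|x_n\|$ follows from (11).

For optimality, use the sets (1) with $\delta>0$. Part 2 of Proposition 1, applied to $\sqrt{\varepsilon_n}$, gives the first assertion.

Now let $\psi(u)=u^p$ with $p=1/\gamma$. Then $F=[-2,2]\times\{0\}\times\{\delta\}$, and $\rho\le Ku$ at the points with parameter $u$. Jensen's inequality gives $\omega(t)\le Kt^\gamma$. Since $(p-1)/(2p-1)=\alpha$, Proposition 1 shows that $\|e_n\|$ has exact order $n^\alpha$. Finally $e_n\perp v$, so
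$$\|x_n\|-n\delta=\frac{\|e_n\|^2}{\|x_n\|+n\delta}$$
has exact order $n^{2\alpha-1}$. ∎

For finite sets, $D$ is a polytope and we may take $\gamma=1$. The remainder is then bounded, in agreement with the results for finitely many increments in [1, 2, 9, 15].

**Corollary 2.** *Let $A,B\subset\mathbb R^d$ be closed and semialgebraic, and let $(x_n)$ have bounded shadows. Then $x_n=nv+O(n^\alpha)$ for some $\alpha<\frac12$, and $\sum g_n<\infty$. If $\delta>0$, then $\|x_n\|-n\delta$ converges, with error $O(n^{2\alpha-1})$.*

*Proof.* By Remark 1 we may assume the sets are compact. The theorems of Carathéodory and Tarski–Seidenberg show in turn that $C$, $F=C\cap(v+L)$, $Z$, $D$ and $\omega$ are semialgebraic. A bounded semialgebraic function on $[0,\infty)$ that vanishes continuously at $0$ is at most $Kt^\gamma$ for some $\gamma\in(0,1]$. Apply Theorem 4. ∎

### 5.3 The Generic Case

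By Proposition 1, the exponent in Corollary 2 can be arbitrarily close to $\frac12$. We now show that such growth requires an exceptional relative position of the sets.

The way we obtain generic regularity follows the approach of Drusvyatskiy, Ioffe and Lewis [14]. We also need the following consequence of Verdier stratification, which we state for finite convex functions. Here $T_\theta X$ is the tangent space of a manifold $X$, and $\nabla_X$ is the gradient along $X$.

**Theorem 5 (Bianchi, Hachem and Schechtman [8, Theorem 1]).** *Let $\Phi:\mathbb R^m\to\mathbb R$ be convex and semialgebraic. There is a finite partition of $\mathbb R^m$ into semialgebraic $C^2$ submanifolds, called strata, on each of which $\Phi$ is $C^2$, with the following property. Every point of a stratum $X$ has a neighborhood $U$ and a constant $K$ such that*
$$\|P_{T_\theta X}w'-\nabla_X\Phi(\theta)\|\le K\|\theta'-\theta\|$$
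*for all $\theta\in X\cap U$, $\theta'\in U\setminus X$ and $w'\in\partial\Phi(\theta')$.*

For $\theta\in X$ and $w\in\partial\Phi(\theta)$, the function $\Phi-\langle w,\cdot\rangle$ is minimal at $\theta$, so $P_{T_\theta X}w=\nabla_X\Phi(\theta)$. The tangent projections and $\nabla_X\Phi$ are locally Lipschitz on $X$. After shrinking $U$, we may therefore allow $\theta'\in X$ as well, and obtain
$$\|P_{T_\theta X}(w'-w)\|\le K\|\theta'-\theta\|\tag{17}$$
for all $\theta\in X\cap U$, $\theta'\in U$, $w\in\partial\Phi(\theta)$ and $w'\in\partial\Phi(\theta')$.

**Theorem 6.** *Let $A,B\subset\mathbb R^d$ be compact and semialgebraic, and let $v(z)$ be the gap vector of $(A,B+z)$. For all $z$ outside a semialgebraic set of dimension less than $d$, every DR sequence for $(A,B+z)$ satisfies*
$$\sup_n\|x_n-nv(z)\|<\infty .$$

*Proof.* Keep $C=\operatorname{co}(B-A)$. The map $v(z)=z+P_C(-z)$ is semialgebraic and nonexpansive, and it is the gradient of the convex function $\frac12d(-z,C)^2$. Wherever it is $C^1$, its derivative is symmetric with eigenvalues in $[0,1]$. Define
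$$\Phi(p,q,\lambda)=\max_{(a,b)\in A\times B}\Big\{\langle p,a\rangle+\langle q,b\rangle-\frac\lambda2\big(\|a\|^2+\|b\|^2\big)\Big\},\qquad\Gamma(z)=(v(z),-v(z),0).$$
Apply Theorem 5 to $\Phi$. Outside a semialgebraic set of dimension less than $d$, each $z$ has a neighborhood on which:

- the map $v(\cdot)$ is $C^3$;
- both $Dv$ and $I-Dv$ have constant rank;
- $\Gamma$ takes its values in a single stratum $X$.

Fix such a $z$ and a DR sequence for $(A,B+z)$. Write
$$v=v(z),\quad C_z=C+z,\quad J(\zeta)=v(z+\zeta)-v,\quad Q=DJ(0),\quad L=\ker Q,\quad N=\ker(I-Q).$$
Since $v+J(\zeta)=P_{C_z+\zeta}(0)$,
$$v+J(\zeta)-\zeta\ \text{ minimizes }\ \langle v+J(\zeta),\cdot\rangle\ \text{ over }C_z.\tag{18}$$
We will bound $e_n$ separately on $N$, on $L$, and on the remaining eigenspaces of $Q$.

*Step 1: the geometry of $L$ and $N$.* The two sets
$$\{\zeta:J(\zeta)=0\}=v-\operatorname*{argmin}_{C_z}\langle v,\cdot\rangle,$$
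$$\{\zeta:J(\zeta)=\zeta\}=\{\zeta:\langle v+\zeta,c-v\rangle\ge0\ \text{for all }c\in C_z\}$$
are convex. By the constant rank theorem, near $0$ they are submanifolds with tangent spaces $L$ and $N$ at $0$. A convex set containing $0$ lies in its tangent cone there, so these sets coincide near $0$ with $L$ and $N$. Hence there is $r>0$ such that
$$v+\ell\in C_z\quad\text{and}\quad\langle v+\nu,c-v\rangle\ge0\tag{19}$$
for all $c\in C_z$ and all $\ell\in L$, $\nu\in N$ of norm at most $r$.

*Step 2: the component in $N$.* Taking $c=v+h_n$ in (19) gives $r\|P_Nh_n\|\le g_n$. This is summable by Corollary 2, so $P_Ne_n$ converges.

*Step 3: the component in $L$.* Let $Q^+$ be the Moore–Penrose inverse of $Q$, and put $\zeta_n=Q^+e_n/n$. By Proposition 3, $\zeta_n=O(n^{-1/2})$. Taylor's formula gives
$$J(\zeta_n)=\frac{e_n^\perp}n+O\Big(\frac1n\Big),\qquad\text{so}\qquad x_n=n\big(v+J(\zeta_n)\big)+e_n^L+O(1).\tag{20}$$
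Using (18), first at $\zeta_n$ and then at $0$, we find
$$\langle v+J(\zeta_n),h_n\rangle\ge\langle v+J(\zeta_n),J(\zeta_n)-\zeta_n\rangle\ge\langle J(\zeta_n),J(\zeta_n)-\zeta_n\rangle\ge-\frac Kn .$$
By (19), Lemma 2 applies to $L$. With (20) this yields
$$\langle e_n^L,h_n\rangle\le\langle x_n,h_n\rangle+K\le K-r\|e_n^L\| .$$
Thus $\|e_{n+1}^L\|^2\le\|e_n^L\|^2+K-2r\|e_n^L\|$, and $(e_n^L)$ is bounded.

*Step 4: an estimate for the steps.* We claim that, for small $\zeta$ and large $n$,
$$\big\|DJ(\zeta)\big(h_n+\zeta-J(\zeta)\big)\big\|\le K\Big(\Big\|\frac{e_n}n-J(\zeta)\Big\|+\frac1n\Big).\tag{21}$$
Put $\theta'=(x_n,y_n-z,1)/n$ and $\theta=\Gamma(z+\zeta)$. Both are near $\Gamma(z)$, and $\|\theta'-\theta\|$ is bounded by the right side of (21).

The pair $(a_n,b_n-z)$ attains the maximum defining $\Phi(\theta')$. So $\partial\Phi(\theta')$ contains a vector $w'$ whose first two components are $a_n$ and $b_n-z$.

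By (18), the point $v+J(\zeta)-\zeta-z\in C$ is a convex combination of differences $b-a$ of pairs attaining the maximum defining $\Phi(\theta)$. So $\partial\Phi(\theta)$ contains a vector $w$ whose first two components $\bar a,\bar b$ satisfy $\bar b-\bar a=v+J(\zeta)-\zeta-z$.

For every $f\in\mathbb R^d$, the vector $(DJ(\zeta)f,-DJ(\zeta)f,0)$ belongs to $T_\theta X$. Its inner product with $w'-w$ is $-\langle DJ(\zeta)f,h_n+\zeta-J(\zeta)\rangle$. Since $DJ(\zeta)$ is symmetric and has norm at most $1$, (17) gives (21).

*Step 5: the remaining components.* Taking $\zeta=0$ in (21) shows that $h_n^\perp=O(n^{-1/2})$. Hence
$$h_n+\zeta_n-J(\zeta_n)=h_n+(I-Q)\zeta_n+O(1/n)=h_n^L+O(n^{-1/2}).$$
Now take $\zeta=\zeta_n$ in (21). Its right side is $O(1/n)$ by (20) and Step 3. With $G=D^2J(0)$, we have $DJ(\zeta_n)=Q+G(\zeta_n,\cdot)+O(1/n)$. Therefore
$$Qh_n+Q(I-Q)\zeta_n+G(\zeta_n,h_n^L)=O(1/n).\tag{22}$$

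To absorb the last term on the left, define
$$\tilde e_n=Qe_n+G(\zeta_n,e_n^L).$$
Then $\tilde e_n=Qe_n+O(1)$. Since $\zeta_{n+1}-\zeta_n=O(1/n)$ and $(e_n^L)$ is bounded, (22) gives
$$\tilde e_{n+1}-\tilde e_n=Qh_n+G(\zeta_n,h_n^L)+G(\zeta_{n+1}-\zeta_n,e_{n+1}^L)=-Q(I-Q)\zeta_n+O(1/n).$$

Let $f$ be a unit eigenvector of $Q$ with eigenvalue $\mu\in(0,1)$, and put $u_n=\langle f,\tilde e_n\rangle$. Then $u_n=\mu\langle f,e_n\rangle+O(1)$ and $\langle f,\zeta_n\rangle=\langle f,e_n\rangle/(\mu n)$. For large $n$ it follows that
$$|u_{n+1}|\le\Big(1-\frac{1-\mu}{\mu n}\Big)|u_n|+\frac Kn\le\max\Big\{|u_n|,\frac{K\mu}{1-\mu}\Big\}.$$
Thus $\langle f,e_n\rangle$ is bounded. These eigenvectors, together with $L$ and $N$, span $\mathbb R^d$. ∎

**Corollary 3.** *Let $A,B\subset\mathbb R^d$ be closed and semialgebraic. For almost every $z$, every DR sequence for $(A,B+z)$ with bounded shadows has bounded remainder. This covers all DR sequences when one set is compact and the other is an affine subspace or a convex polyhedron.*

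*Proof.* Intersect $A$ and $B$ with closed balls of large integer radius, apply Theorem 6 to each resulting pair, and take the union of the exceptional sets. Then use Remark 1 and Lemma 1. ∎

### 5.4 Closing Remarks

The averaged shadows $\bar a_n=\frac1n\sum_{k<n}a_k$ and $\bar b_n=\frac1n\sum_{k<n}b_k$ lie in the convex hulls and satisfy $\bar b_n-\bar a_n=v+(e_n-e_0)/n$. Each bound above is therefore also a rate at which the method, using only projections onto the nonconvex sets, finds the gap between their hulls. Under Theorems 3 and 6 that rate is $O(1/n)$.

Two questions are not settled here. For arbitrary compact sets in dimension at least three, $\|x_n\|-n\delta$ is $o(\log n)$ when $\delta>0$ and can tend to infinity, but we do not know its largest possible order. Also, beyond the plane our estimates finer than $o(n)$ assume bounded shadows, and we do not know how far attainment of the gap could replace that assumption.
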